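# Tropical Sufficient Statistics of Minimal Dimension for Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $2n$ explicit tropical functions form a sufficient statistic for regularized barcodes with at most $n$ bars, and that no continuous statistic can do so with fewer coordinates. The statistic of Monod, Kališnik, Patiño-Galindo and Crawford has $n(n+3)/2$ coordinates, and later generic constructions have about $4n$. Our statistic maps barcodes bijectively onto the nonnegative orthant of $\mathbb R^{2n}$. It has constant Jacobian up to sign, it is bi-Lipschitz with explicit polynomial constants, and both it and its inverse take $O(n\log n)$ operations to evaluate. After a rational change of variables in each bar, the same functions give a stable sufficient statistic of dimension $2n$ without any regularity assumption. Every probability density on the orthant thereby becomes an exactly normalized likelihood for barcodes.

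## 1 Introduction

This paper determines how many tropical functions are needed to summarize a persistence barcode without losing statistical information. The answer is two per bar. The functions can also be chosen so that every nonnegative vector is the summary of exactly one barcode.

A barcode records the births and lifetimes of topological features in data. Its bars are unordered, so most statistical methods require a vectorization first. Carlsson and Kališnik (2016) and Kališnik (2019) introduced symmetric tropical functions for this purpose. Monod et al. (2019) considered the space $\mathcal B^m_{\le n}$ of barcodes with at most $n$ bars, in which every birth time is at most $m$ times the length of its bar. Their main theorem states that $n(n+3)/2$ Lipschitz tropical functions are sufficient for the probability measures on this space. For $n\ge2$, the image of that statistic is a Lebesgue null set, so a density on the target does not describe a random barcode. Their discussion proposes inverting the statistic to find out what exponential families look like on barcode space.

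Separating families have since been studied from several directions. Kubo (2019, 2026a) separates multisets of $n$ points in the plane with $n(n+3)/2$ nonconstant tropical polynomials of degree at most $n$. The resulting map is bi-Lipschitz, with an inexplicit lower constant. Derksen (2025) treats general permutation groups, and Mitra and Virk (2024) embed bounded diagrams in $\mathbb R^{n(n+1)}$. Families of linear size come from genericity: Cahill et al. (2022) show that $4n$ generic max filters suffice. From this, Kubo (2026b, Corollaries 4.4 and 4.5) obtains $4n+1$ tropical polynomials that separate multisets and $6n$ that generate all symmetric tropical rational functions, against a lower bound of $2n$ for both tasks. These polynomials are not explicit, and their degrees are not controlled.

Dimension $2n$ is known to be attainable in weaker senses. The coefficients of a complex polynomial whose roots encode the bars give $2n$ continuous coordinates (Di Fabio and Ferri, 2015). These are not tropical, and the inverse fails to be Lipschitz at repeated bars. A theorem of Lange (2016) on rotation groups implies that $(\mathbb R^2)^n/S_n$ is piecewise linearly homeomorphic to $\mathbb R^{2n}$. That existence statement does not supply tropical polynomials, a Jacobian, or Lipschitz constants.

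Our main contribution, Theorem 9, is an explicit tropical sufficient statistic of the optimal dimension $2n$, together with its image, its inverse, its Jacobian, and two-sided stability bounds. The theorem also removes the regularity assumption at no cost in dimension. For locally Lipschitz statistics, it shows that $2n$ coordinates are necessary already for a single exponential family. As a by-product, both of Kubo's bounds, $4n+1$ and $6n$, drop to $2n$ for points in the plane (Corollary 6).

The functions themselves come from integrable systems. They are tropical Hankel determinants, the tau functions of the ultradiscrete Toda molecule (Nagai et al., 1998). The bijection in Proposition 3 is a real-variable form of the bijection of Kerov et al. (1988) for the box-ball system. Kuniba et al. (2007) express that bijection through tau functions, and Takagi (2012) uses a real-valued version of it. Our induction follows the procedure known as 10-elimination (Mada et al., 2008; Kirillov and Sakamoto, 2009). We claim no novelty for this mechanism. What we add is its use as a coordinate system for multisets and barcodes, and the metric and statistical results. Every property of the bijection that we use is proved below.

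Section 2 constructs the coordinates. Section 3 proves the main theorem and derives likelihoods. Section 4 applies them in homological dimension 0 and in higher dimensions, and Section 5 discusses what remains open.

## 2 Barcodes and their vectorization

We first fix notation for barcodes. We then build coordinates for multisets in the plane and transfer them to barcode space.

### 2.1 Spaces of barcodes

A *bar* is a pair $(x,d)$ with birth time $x\ge0$ and length $d>0$. Let $\mathcal B_{\le n}$ be the set of multisets of at most $n$ bars. Intervals of length zero are ignored, so we may pad any barcode to exactly $n$ entries with copies of $(0,0)$.

**Distances.** In a partial matching of two barcodes, a matched pair costs $\max\{|x-x'|,\,|x+d-x'-d'|\}$ and an unmatched bar costs $d/2$. The *bottleneck distance* $d_B$ minimizes the largest cost. The *Wasserstein distance* $d^W_q$ minimizes the $\ell^q$ norm of the costs. There are at most $2n$ costs, so on $\mathcal B_{\le n}$ we have
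$$d_B\le d_q^W\le(2n)^{1/q}d_B .$$
All these metrics have the same Borel sets, and our estimates for $d_B$ transfer to $d_q^W$ through this inequality.

**Regularized barcodes.** For a positive integer $m$, let $\mathcal B^m_{\le n}$ consist of the barcodes in $\mathcal B_{\le n}$ whose bars all satisfy $x\le md$. These sets increase with $m$, so nothing is lost by taking $m$ to be an integer. We also write $\mathcal B^\infty_{\le n}=\mathcal B_{\le n}$.

**A reference measure.** Let $\lambda_n$ be Lebesgue measure on the barcodes with exactly $n$ bars. That is, $\lambda_n$ is $1/n!$ times the image of Lebesgue measure on ordered tuples $(x_1,d_1,\dots,x_n,d_n)$. We use the same symbol for its restriction to $\mathcal B^m_{\le n}$.

### 2.2 Coordinates with two functions per bar

**Tropical functions.** A *tropical polynomial* is a minimum of finitely many affine functions with nonnegative integer slopes. A *tropical rational function* is a difference of two tropical polynomials. The substitution $f(z)\mapsto-f(-z)$ translates everything into the max-plus convention.

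A continuous function on $\mathbb R^N$ with finitely many polyhedral affine pieces is a maximum of minima of those pieces (Ovchinnikov, 2002). Hence the tropical rational functions are exactly the functions of this kind whose slopes are integers.

**Tau functions of a multiset.** Let $\mathcal M_n=(\mathbb R^2)^n/S_n$ be the space of multisets $A=\{(u_1,v_1),\dots,(u_n,v_n)\}$. Write $[z]$ for the multiset of a vector $z=(u_1,v_1,\dots,u_n,v_n)$. We give $\mathcal M_n$ the metric
$$\rho([z],[z'])=\min_{\sigma\in S_n}\|z-\sigma z'\|_\infty$$
and the measure $\mu_n$, equal to $1/n!$ times the image of Lebesgue measure.

**Definition 1.** For $0\le k\le n$ and $\varepsilon\in\{0,1\}$, set
$$\tau_k^\varepsilon(A)=\min_{\substack{I\subseteq\{1,\dots,n\}\\|I|=k}}\Bigg\{\sum_{i\in I}(u_i+\varepsilon v_i)+2\sum_{\substack{i,j\in I\\ i<j}}\min(v_i,v_j)\Bigg\}.\tag{1}$$
Define $P(A)=(p_1,\dots,p_{2n})$ by
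$$p_{2k-1}=\tau_k^0-\tau_{k-1}^0,\qquad p_{2k}=\tau_k^1-\tau_{k-1}^1\qquad(1\le k\le n).$$
Finally, let $G=D\circ P$, where
$$Dp=(p_{2n}-p_{2n-1},\ \dots,\ p_2-p_1,\ p_1).$$
We call the differences $p_{j+1}-p_j$ the *gaps* of $p$.

We have $\tau_0^\varepsilon=0$. For $k\ge1$, $\tau_k^\varepsilon$ is a symmetric tropical polynomial of degree $k^2+\varepsilon k$. The vector of these $2n$ polynomials, the vector $P$, and the vector $G$ are related by matrices in $GL_{2n}(\mathbb Z)$.

Two rules determine $P$.

**Lemma 2.** *Let $A\in\mathcal M_n$, where $n\ge0$.*

*(a) (Shift.) Adding $t\in\mathbb R$ to every $v_i$ adds $(j-1)t$ to $p_j$, and hence adds $t$ to every gap.*

*(b) (Insertion.) Suppose that all $v_i\ge0$ and that $P(A)$ is nondecreasing. Then for every $u\in\mathbb R$, the vector $P(A\cup\{(u,0)\})$ is the nondecreasing rearrangement of $(P(A),u,u)$.*

*Proof.* (a) Every expression in the minimum (1) increases by $t(\varepsilon k+k(k-1))$. Thus $p_{2k-1+\varepsilon}$ increases by $t(2k-2+\varepsilon)$.

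(b) Let $A'=A\cup\{(u,0)\}$. Split the minimum (1) according to whether $I$ contains the new point. Since $\min(v_i,0)=0$,
$$\tau_k^\varepsilon(A')=\min\{\tau_k^\varepsilon(A),\ u+\tau_{k-1}^\varepsilon(A)\}\qquad(1\le k\le n+1),$$
with the convention $\tau_{n+1}^\varepsilon(A)=+\infty$.

By hypothesis, $\tau_k^\varepsilon(A)$ is the sum of the $k$ smallest entries of the list $(p_{1+\varepsilon},p_{3+\varepsilon},\dots)$. So $\tau_k^\varepsilon(A')$ is the sum of the $k$ smallest entries of that list with $u$ adjoined. The odd and the even subsequence of $P(A')$ therefore each arise from the corresponding subsequence of $P(A)$ by inserting $u$ in sorted position.

Inserting the adjacent pair $u,u$ into $P(A)$ in sorted position has the same effect. Indeed, it preserves the parity of the position of every old entry and adds one $u$ to each parity class. ∎

**Proposition 3.** *The map $P:\mathcal M_n\to\mathbb R^{2n}$ is a bijection. For $n\ge1$,*
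$$p_1=\min_iu_i,\qquad\min_{1\le j<2n}(p_{j+1}-p_j)=\min_iv_i.\tag{2}$$

*Proof.* The first identity is the definition of $\tau_1^0$. We prove the other assertions by induction on $n$. The case $n=0$ is trivial.

*The second identity.* By a shift we may assume $\min_iv_i=0$. Write $A=A_0\cup\{(u,0)\}$. By induction, $P(A_0)$ is nondecreasing. By insertion, $P(A)$ is nondecreasing and has a repeated entry. Its smallest gap is therefore $0$.

*Surjectivity.* Let $p\in\mathbb R^{2n}$. By a shift we may assume that its smallest gap is $0$. Then $p$ is nondecreasing, and $p_j=p_{j+1}=u$ for some $j$. Delete these two entries. By induction, the remaining vector is $P(A_0)$ for some $A_0\in\mathcal M_{n-1}$. It is nondecreasing, so by (2) all points of $A_0$ have $v\ge0$. Insertion gives $P(A_0\cup\{(u,0)\})=p$.

*Injectivity.* Suppose $P(A)=P(A')$. By (2) and a shift, we may assume that the smallest second coordinate is $0$ in both multisets. Choose $(u,0)\in A$. By insertion, $u$ occurs at least twice in $P(A)$.

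Let $A'_+$ consist of the points of $A'$ with $v>0$, and let $(u'_1,0),\dots,(u'_r,0)$ be the others. By (2), the entries of $P(A'_+)$ are distinct. By repeated insertion, $P(A')$ consists of these entries and two copies of each $u'_i$. Since $u$ is repeated in $P(A')$, it equals some $u'_i$. Thus $(u,0)\in A'$.

Remove one copy of $(u,0)$ from each of $A$ and $A'$. The images of the two remaining multisets are nondecreasing by (2), and they have the same entries by insertion. So the images are equal, and by induction the multisets are equal. ∎

**The linear pieces.** To control distances and volumes, we identify the linear maps from which $P$ is assembled. Let $W_n$ be the set of words $w=w_1\cdots w_{2n}$ built from the empty word by inserting the adjacent pairs $11,22,\dots,nn$, in this order, at arbitrary places. These are the Stirling permutations of Gessel and Stanley (1978). The two positions of any letter differ by an odd number. For $w\in W_n$, define a linear map $L_w$ of $\mathbb R^{2n}$ by
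$$(L_wz)_a=u_{w_a}+\sum_{j<a}v_{\max(w_a,w_j)},\tag{3}$$
and put $M_w=DL_w$.

**Lemma 4.**

*(a) If $v_1\ge\dots\ge v_n$, then $P([z])=L_wz$ for some $w\in W_n$.*

*(b) Each $M_w$ lies in $GL_{2n}(\mathbb Z)$, and for every $z\in\mathbb R^{2n}$,*
$$\frac1{4n^2}\|z\|_\infty\le\|M_wz\|_\infty\le4n\|z\|_\infty .$$

*Proof.* We use two consequences of (3).

- Adding $t$ to every $v_i$ adds $(a-1)t$ to $(L_wz)_a$.
- If $v_n=0$, then $L_wz$ has the value $u_n$ at both positions of the letter $n$. Deleting these entries leaves $L_{w'}z'$, where $w'$ omits the letters $nn$ and $z'$ omits the last point.

(a) We use induction on $n$. Both sides behave in the same way under shifts, so assume $v_n=0$. By induction, $P([z'])=L_{w'}z'$ for some $w'\in W_{n-1}$. This vector is nondecreasing by (2). By Lemma 2(b), $P([z])$ arises from it by inserting $u_n,u_n$ at some place. Inserting $nn$ at the same place in $w'$ gives the required word.

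(b) Let $z$ be arbitrary, let $p=L_wz$, and let the letter $i$ occupy positions $a<b$. We claim that
$$v_i=\sum_{j=a}^{b-1}(-1)^{j-a}(p_{j+1}-p_j),\qquad u_i=p_a-\sum_{j<a}v_{\max(i,w_j)}.\tag{4}$$
The second formula is (3). We prove the first by induction on $n$.

The sum has an odd number of terms, so a shift by $t$ adds $t$ to both sides. We may therefore assume $v_n=0$. For $i=n$, both sides are then $0$. For $i<n$, rewrite the sum as
$$p_b-p_a-2\sum_{a<j<b}(-1)^{j-a}p_j .$$
The two adjacent entries belonging to the letter $n$ are equal. They either lie outside $[a,b]$ or cancel in this expression, and deleting them changes no other sign. The claim thus follows from the claim for $w'$ and $z'$.

Formulas (4) give an integer inverse of $L_w$, so $M_w\in GL_{2n}(\mathbb Z)$.

By (3), $|p_a|\le2n\|z\|_\infty$, which gives the upper bound. For the lower bound, let $g=Dp$. Every $|p_a|$ is at most $\|g\|_1$, and by (4) so is every $|v_i|$. Hence $|u_i|\le a\|g\|_1$, and
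$$\|z\|_\infty\le2n\|g\|_1\le4n^2\|g\|_\infty .\qquad∎$$

**Proposition 5.** *The bijection $G:\mathcal M_n\to\mathbb R^{2n}$ carries $\mu_n$ to Lebesgue measure and satisfies*
$$\frac1{4n^2}\,\rho(A,A')\le\|G(A)-G(A')\|_\infty\le4n\,\rho(A,A').\tag{5}$$

*Proof.* The lifted map $\widetilde G(z)=G([z])$ is continuous and piecewise linear. Therefore
$$C_w=\{z:\widetilde G(z)=M_wz\}$$
is a finite union of closed convex polyhedra. By Lemma 4(a), the sets $\sigma C_w$, for $\sigma\in S_n$ and $w\in W_n$, cover the domain of $\widetilde G$. By surjectivity, the sets $M_wC_w$ cover its target. For either cover, any segment can be cut into finitely many closed subsegments, each lying in one member of the cover.

On $\sigma C_w$ we have $\widetilde G=M_w\sigma^{-1}$. Join two representatives that attain $\rho(A,A')$ by a segment. Summing the upper bound of Lemma 4(b) over its subsegments proves the right side of (5).

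On $M_wC_w$, injectivity of $G$ gives
$$G^{-1}(g)=[M_w^{-1}g].\tag{6}$$
So for $g,g'\in M_wC_w$ we have $\rho(G^{-1}(g),G^{-1}(g'))\le4n^2\|g-g'\|_\infty$. Summing along the segment from $G(A)$ to $G(A')$ proves the left side of (5).

Finally, $\mu_n$ is the image of Lebesgue measure on $U=\{z:v_1>\dots>v_n\}$. Partition $U$ into Borel sets $U_w\subseteq C_w$. The map $\widetilde G$ is injective on $U$, and on $U_w$ it is linear with determinant $\pm1$. It therefore carries Lebesgue measure on $U$ to Lebesgue measure on $\widetilde G(U)$. The complement of $\widetilde G(U)$ lies in a Lipschitz image of the hyperplanes $v_i=v_j$, so it is null. ∎

**Corollary 6.** *Every $S_n$-invariant tropical rational function on $(\mathbb R^2)^n$ is a tropical rational function of the $2n$ polynomials $\tau_1^0,\tau_1^1,\dots,\tau_n^0,\tau_n^1$. The representing function on $\mathbb R^{2n}$ is unique.*

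*Proof.* Let $f$ be such an invariant. The function $f\circ G^{-1}$ is continuous by (5). By (6) and Lemma 4(b), it has finitely many polyhedral affine pieces with integer slopes, so it is tropical rational. Now $G$ and the vector of the $\tau_k^\varepsilon$ differ by a matrix in $GL_{2n}(\mathbb Z)$, which gives the representation. Uniqueness follows from surjectivity. ∎

**Coordinates on barcode space.** It remains to send each bar to a point of the quadrant, with all intervals of length zero going to the origin. For finite $m$ we use the truncation $\min(x,md)$ of Kališnik (2019). For $m=\infty$ we rescale radially, in the spirit of Di Fabio and Ferri (2015).

**Definition 7.** For $d>0$, let
$$\phi_m(x,d)=\big(\min(x,md),\ md-\min(x,md)\big)\qquad(m<\infty),$$
$$\phi_\infty(x,d)=\Big(\frac{xd}{x+d},\ \frac{d^2}{x+d}\Big).$$
In both cases set $\phi_m(x,0)=(0,0)$. For a barcode $\mathscr B$ padded to $n$ entries, let $\phi_m(\mathscr B)\in\mathcal M_n$ be the multiset of their images, and define
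$$T_m(\mathscr B)=G(\phi_m(\mathscr B))\in\mathbb R^{2n}.$$
For a barcode with exactly $n$ bars, put
$$J_m(\mathscr B)=m^n\quad(m<\infty),\qquad J_\infty(\mathscr B)=\prod_{i=1}^n\Big(\frac{d_i}{x_i+d_i}\Big)^2 .$$

For finite $m$, the coordinates of $T_m$ are tropical rational functions of $(x_1,d_1,\dots,x_n,d_n)$.

**Example 8.** Take $n=2$, $m=3$ and $\mathscr B=\{(1,2),(3,1)\}$, a barcode also used by Monod et al. (2019). Then $\phi_3(\mathscr B)=\{(1,5),(3,0)\}$, and
$$(\tau_1^0,\tau_1^1,\tau_2^0,\tau_2^1)=(1,3,4,9),\qquad P=(1,3,3,6),\qquad T_3(\mathscr B)=(3,0,2,1).$$
In the other direction, start from the vector $(4,1,2,1)$, which corresponds to $p=(1,3,4,8)$.

1. The smallest gap is $1$. Shifting by $-1$ gives $(1,2,2,5)$.
2. The repeated entry gives the point $(2,0)$. The remaining vector $(1,5)$ gives the point $(1,4)$.
3. Shifting back gives $\{(2,1),(1,5)\}$, which is the image under $\phi_3$ of the barcode $\{(2,1),(1,2)\}$.

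## 3 Minimal dimension and exact likelihoods for barcodes

We now prove that $T_m$ is sufficient and that its dimension cannot be lowered. We then use it to write down likelihoods.

### 3.1 Sufficiency in dimension $2n$

**Sufficiency.** A Borel map $S$ into $\mathbb R^k$ is *sufficient* for a family of probability measures if, for each Borel set $E$, there is a Borel function $\kappa_E$ such that $\kappa_E\circ S$ is a version of $\mathbb P(E\mid S)$ for every $\mathbb P$ in the family.

We use the factorization theorem of Halmos and Savage (1949). It applies when the family has densities $f_\theta$ with respect to a $\sigma$-finite measure. It states that $S$ is sufficient if and only if there are nonnegative measurable functions $h$ and $g_\theta$ with $f_\theta=h\cdot(g_\theta\circ S)$ almost everywhere, for each $\theta$.

**The main result.**

**Theorem 9.** *Let $n\ge1$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. The statistic $T_m:\mathcal B^m_{\le n}\to\mathbb R^{2n}$ is sufficient for the family of all Borel probability measures on $\mathcal B^m_{\le n}$. It has the following further properties.*

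*(i) For finite $m$, $T_m$ is a bijection onto $[0,\infty)^{2n}$, and*
$$\frac1{12n^2}\,d_B(\mathscr B,\mathscr B')\le\|T_m(\mathscr B)-T_m(\mathscr B')\|_\infty\le12mn\,d_B(\mathscr B,\mathscr B').$$

*(ii) $T_\infty$ is a homeomorphism from the whole space $\mathcal B_{\le n}$ onto the convex cone*
$$\mathcal C_n=\{t\in[0,\infty)^{2n}:\ t_j=0\Rightarrow t_{j+1}=0\text{ for all }j<2n\},$$
*and $\|T_\infty(\mathscr B)-T_\infty(\mathscr B')\|_\infty\le12n\,d_B(\mathscr B,\mathscr B')$.*

*(iii) $T_m$ carries the measure $J_m\lambda_n$ to Lebesgue measure on $[0,\infty)^{2n}$. In particular, for $\theta\in(0,\infty)^{2n}$,*
$$f_\theta(\mathscr B)=J_m(\mathscr B)\,\theta_1\cdots\theta_{2n}\,\exp\{-\langle\theta,T_m(\mathscr B)\rangle\}\tag{7}$$
*is a probability density with respect to $\lambda_n$.*

*(iv) Increasing $n$ only appends zeros to $T_m(\mathscr B)$. Both $T_m$ and its inverse can be evaluated with $O(n\log n)$ arithmetic operations and comparisons.*

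*(v) The dimension $2n$ is minimal. A statistic $S:\mathcal B^m_{\le n}\to\mathbb R^k$ has $k\ge2n$ if it is continuous and sufficient for all probability measures. The same holds if it is locally Lipschitz and sufficient for the family (7) alone.*

*Proof.* **Padding and images.** By Proposition 3, $G$ maps the multisets contained in $[0,\infty)^2$ bijectively onto $[0,\infty)^{2n}$. For such a multiset, $P$ is nonnegative and nondecreasing. Adjoining $(0,0)$ therefore puts two zeros in front of $P$, by Lemma 2(b), and so appends two zeros to $G$. This proves the first assertion of (iv). The second is proved in Appendix A2.

For finite $m$, the map $\phi_m$ is a bijection from $\{d>0,\ 0\le x\le md\}$ onto $[0,\infty)^2\setminus\{(0,0)\}$, with inverse
$$x=u,\qquad d=(u+v)/m.\tag{8}$$
Padding accounts for the copies of the origin. Hence $T_m$ is a bijection onto the orthant.

The map $\phi_\infty$ is a homeomorphism of $[0,\infty)\times(0,\infty)$ onto itself, with inverse
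$$x=u(u+v)/v,\qquad d=u+v.\tag{9}$$
By (2) and the padding rule, $T_\infty$ maps the barcodes with exactly $k\ge1$ bars bijectively onto
$$(0,\infty)^{2k-1}\times[0,\infty)\times\{0\}^{2n-2k}.$$
It maps the empty barcode to $0$. These sets partition $\mathcal C_n$. The cone $\mathcal C_n$ is convex because it consists of the nonnegative vectors whose support is an initial segment of the indices.

**Upper Lipschitz bounds.** Put $c=m$ if $m$ is finite and $c=1$ otherwise. Take an optimal partial matching of $\mathscr B$ and $\mathscr B'$, with largest cost $\delta$. Matched bars satisfy $|x-x'|\le\delta$ and $|d-d'|\le2\delta$. Their images under $\phi_m$ then differ by at most $3c\delta$ in each coordinate.

For finite $m$, this follows from $u=\min(x,md)$ and $v=\max(md-x,0)$. For $m=\infty$, it follows because $v=d-u$ and
$$\frac{\partial u}{\partial x}=\frac{d^2}{(x+d)^2},\qquad\frac{\partial u}{\partial d}=\frac{x^2}{(x+d)^2},\tag{10}$$
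so that all four partial derivatives of $\phi_\infty$ lie in $[-1,1]$.

After padding, the two barcodes have equally many unmatched entries. Each has length at most $2\delta$, so its image lies in $[0,2c\delta]^2$. Pairing these entries arbitrarily gives
$$\rho(\phi_m(\mathscr B),\phi_m(\mathscr B'))\le3c\,d_B(\mathscr B,\mathscr B').$$
Together with (5), this proves the upper bounds in (i) and (ii).

**The inverse.** Let $m$ be finite, and take a pairing that attains $r=\rho(\phi_m(\mathscr B),\phi_m(\mathscr B'))$. By (8), two paired bars have births within $r$ and deaths within $3r$ of each other. A bar paired with a padding entry has length at most $2r$, and we leave it unmatched. Hence $d_B(\mathscr B,\mathscr B')\le3r$, and (5) completes the proof of (i).

Now suppose $T_\infty(\mathscr B_l)\to T_\infty(\mathscr B)$. By (5), the points of $\phi_\infty(\mathscr B_l)$ can be labelled so that they converge to those of $\phi_\infty(\mathscr B)$. If a limit point has $v>0$, the corresponding bars converge, by (9). Otherwise the limit point is the origin, and the corresponding lengths $u+v$ tend to $0$. Thus $d_B(\mathscr B_l,\mathscr B)\to0$, which completes (ii).

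**Sufficiency.** In all cases $T_m$ is a homeomorphism onto a Borel set. If $E$ is Borel, then so is $T_m(E)$, and $\mathbf 1_E=\mathbf 1_{T_m(E)}\circ T_m$. So $\kappa_E=\mathbf 1_{T_m(E)}$ works for every probability measure.

**The Jacobian.** For finite $m$, the Jacobian determinant of $\phi_m$ on $\{0<x<md\}$ is $m$. By (10) and $v=d-u$, that of $\phi_\infty$ is $d^2/(x+d)^2$. So $\phi_m$ carries $J_m\lambda_n$ to the restriction of $\mu_n$ to multisets in the quadrant. Proposition 5 now gives (iii).

**Minimality.** Suppose first that $S$ is continuous and sufficient for all probability measures. Let $\mathscr B\ne\mathscr B'$ and $E=\{\mathscr B\}$. The point masses at these two barcodes force $\kappa_E(S(\mathscr B))=1$ and $\kappa_E(S(\mathscr B'))=0$. So $S$ is injective. Then $S\circ T_m^{-1}$ is a continuous injection of $(0,\infty)^{2n}$ into $\mathbb R^k$, and invariance of domain gives $k\ge2n$.

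Suppose instead that $S$ is locally Lipschitz and sufficient for (7). Let $\mathbf 1=(1,\dots,1)$ and let $e_j$ be the $j$th standard basis vector. The densities (7) are positive, and the $j$th coordinate of $T_m$ equals $\log(2f_{\mathbf 1}/f_{\mathbf 1+e_j})$. By the factorization theorem, there is therefore a Borel map $R$ with $T_m=R\circ S$ outside a $\lambda_n$-null set.

The map $T_m^{-1}$ is locally Lipschitz on the open orthant. Indeed, $G^{-1}$ is Lipschitz, it sends the open orthant to multisets in the open quadrant by (2), and the maps (8) and (9) are smooth there. Hence $F=S\circ T_m^{-1}$ is Lipschitz on some open ball in the orthant. By (iii), $R(F(t))=t$ for almost every $t$ in that ball. Claim A1 in the Appendix gives $k\ge2n$. ∎

**Remark 10.** Both differences between (i) and (ii) are unavoidable.

First, the unregularized space has no bi-Lipschitz embedding in any $\mathbb R^k$, even for $n=1$ (Carrière and Bauer, 2019).

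Second, no finite family of tropical rational functions on barcodes separates $\mathcal B_{\le1}$; compare Kališnik (2019). Finitely many such functions of $(x,d)$ are affine off a finite union of lines, and hence on some half-strip $x\ge x_0$, $0\le d\le d_0$. They are constant along $d=0$, so on that half-strip they do not depend on $x$.

### 3.2 Exponential families with explicit normalization

Knowing the image and the Jacobian of $T_m$ lets us move any density from Euclidean space to barcode space. This carries out, for the present statistic, the inversion proposed by Monod et al. (2019).

**Corollary 11.** *The rule $f\mapsto J_m\cdot(f\circ T_m)$ is a bijection, up to null sets, from probability densities on $[0,\infty)^{2n}$ to probability densities on $\mathcal B^m_{\le n}$ with respect to $\lambda_n$. If $Y$ has density $f$, then $T_m^{-1}(Y)$ has the corresponding density.*

*Proof.* This is the change of variables in Theorem 9(iii), since $T_m$ is a Borel isomorphism onto its image and $J_m>0$. ∎

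In particular, every exponential family of densities on the orthant gives an exponential family of barcodes with the same normalizing function.

**Joint likelihoods.** Let $\mathscr B_1,\dots,\mathscr B_K$ be independent with density (7), and let $\overline T=K^{-1}\sum_lT_m(\mathscr B_l)$. The log-likelihood is
$$\sum_{l=1}^K\log J_m(\mathscr B_l)+K\sum_{j=1}^{2n}\big(\log\theta_j-\theta_j\overline T_j\big).$$
So $\overline T$ is sufficient for the whole sample, and the maximum likelihood estimator is $\hat\theta_j=1/\overline T_j$. The variables $2K\theta_j\overline T_j$ are independent with law $\chi^2_{2K}$, which gives exact confidence regions. Since the image of $T_m$ is convex, $\overline T$ is itself the summary of a unique barcode.

**A random number of bars.** By Theorem 9(iv), $T_m$ can be viewed as a single map into finitely supported sequences, with no bound on the number of bars fixed in advance. Choose probabilities $\pi_k$ for $k\ge0$ and probability densities $f_k$ on $[0,\infty)^{2k}$. Give a barcode with $k$ bars the value $\pi_kJ_m\cdot(f_k\circ T_m)$, computed with $n=k$. By Corollary 11, this is a probability density with respect to $\sum_k\lambda_k$, where $\lambda_0$ is the unit mass at the empty barcode. Every density with respect to that measure has this form.

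## 4 Application: Exact inference from barcodes

We consider the two settings studied by Monod et al. (2019), using $T=T_\infty$.

### 4.1 Clustering information in dimension 0

The finite bars of a Vietoris–Rips barcode in dimension 0 are all born at $0$. Let their lengths be $s_1\le\dots\le s_n$. Since $\phi_\infty(0,s)=(0,s)$, the minimum in (1) is attained by the $k$ shortest bars. Therefore $p_{2k-1}=2(s_1+\dots+s_{k-1})$ and $p_{2k}=p_{2k-1}+s_k$, and
$$T(\mathscr B)=(s_n,\ s_{n-1},s_{n-1},\ \dots,\ s_1,s_1,\ 0).$$
In this case the statistic reduces to the merge heights of single-linkage clustering.

### 4.2 Comparing two populations in higher dimensions

When births vary, Corollary 11 provides a nondegenerate Gaussian model. Draw $Y\sim\mathcal N(\eta,\Sigma)$ in $\mathbb R^{2n}$, with $\Sigma$ positive definite, and set $\mathscr B=T^{-1}(e^{Y_1},\dots,e^{Y_{2n}})$. Every draw is a barcode with $n$ bars.

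Consider two such populations with means $\eta,\eta'$ and common covariance $\Sigma$. Put $\Delta^2=(\eta-\eta')^{\mathsf T}\Sigma^{-1}(\eta-\eta')$. The Kullback–Leibler divergence and the Hellinger distance are invariant under Borel isomorphisms. For the two laws on barcode space, they are therefore given by
$$\mathrm{KLD}=\Delta^2/2,\qquad\mathrm H^2=1-e^{-\Delta^2/8}.$$
Likewise, Hotelling's two-sample test applied to the vectors $\log T(\mathscr B_l)$ is an exact test of equality of the two laws, provided the combined sample size is at least $2n+2$.

## 5 Discussion

We have shown that the least number of tropical functions in a sufficient statistic for $\mathcal B^m_{\le n}$ is $2n$. The same number is the least dimension of a stable sufficient statistic on the unregularized space. In this dimension the statistic has a full-dimensional convex image and an explicit Jacobian, so parametric models for it are models for barcodes.

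The reduction in dimension raises the degree. The polynomials (1) have degree up to $n(n+1)$, whereas the quadratic-size family of Kubo (2019) has degree at most $n$. We do not know whether $2n$ polynomials of subquadratic degree can separate multisets, and we do not claim that the powers of $n$ in Theorem 9(i) are optimal. How well the models of Sections 3.2 and 4.2 fit observed barcodes is an empirical question that we have not examined.

## Appendix

### A1 Mathematical supplement

Dimension bounds for smooth sufficient statistics go back to Barankin and Katz (1959). For dominated families, continuity alone gives no such bound, because a continuous real function on $\mathbb R^N$ can be injective off a null set (Denny, 1964). We give a direct proof that a Lipschitz condition is enough.

**Claim A1.** *Let $\Omega\subset\mathbb R^N$ be an open ball, let $F:\Omega\to\mathbb R^k$ be Lipschitz, and let $R:\mathbb R^k\to\mathbb R^N$ be Borel. If $R(F(t))=t$ for almost every $t\in\Omega$, then $k\ge N$.*

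*Proof.* Suppose $k<N$. By Rademacher's theorem, $F$ is differentiable almost everywhere. Let $r\le k$ be the largest rank that its derivative takes on a set of positive measure. After permuting components and variables, the minor $\det(\partial_jF_i)_{i,j\le r}$ is nonzero on a set of positive measure. For $r=0$ this minor is $1$.

Write $\nabla'=(\partial_1,\dots,\partial_{r+1})$. Define a bounded vector field $V$ on $\Omega$ by
$$V\cdot\xi=\det\big(\nabla'F_1,\dots,\nabla'F_r,(\xi_1,\dots,\xi_{r+1})\big)\qquad(\xi\in\mathbb R^N).$$
Its component $V_{r+1}$ is the minor above. By the choice of $r$, we have $V\cdot\nabla F_l=0$ almost everywhere for every $l$. Moreover,
$$\int_\Omega V\cdot\nabla\psi\,dt=0\tag{11}$$
for every Lipschitz $\psi$ with compact support in $\Omega$. For smooth $F$ and $\psi$, this holds because a row of cofactors of a Jacobian matrix is divergence free. The general case follows by mollification, since the mollified gradients are uniformly bounded and converge almost everywhere.

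Fix $\zeta\in C_c^\infty(\Omega)$. For $\chi\in C_c^\infty(\mathbb R^k)$, the chain rule gives $V\cdot\nabla(\chi\circ F)=0$ almost everywhere. Applying (11) to $\psi=\zeta\,(\chi\circ F)$ yields
$$\int_\Omega\chi(F(t))\,V\cdot\nabla\zeta\,dt=0.\tag{12}$$
Thus the image under $F$ of the finite signed measure $(V\cdot\nabla\zeta)\,dt$ is zero. Consequently (12) holds for every bounded Borel function $\chi$.

Since $\Omega$ is bounded, a truncation $\chi$ of the component $R_{r+1}$ satisfies $\chi(F(t))=t_{r+1}$ almost everywhere. Hence $\int t_{r+1}V\cdot\nabla\zeta\,dt=0$. Applying (11) to $\psi=t_{r+1}\zeta$ now gives $\int\zeta V_{r+1}\,dt=0$. As $\zeta$ was arbitrary, $V_{r+1}=0$ almost everywhere, a contradiction. ∎

### A2 Computing the statistic and its inverse

The maps $\phi_m$ and $D$ and their inverses cost $O(n)$ operations in total, so it suffices to treat $P$.

**Evaluation.** Sort the points so that $v_1\ge\dots\ge v_n$, set $v_{n+1}=0$, and start with the empty list. For $i=1,\dots,n$, insert $u_i,u_i$ in sorted position and then shift by $v_i-v_{i+1}$. By Lemma 2 and (2), the list after step $i$ is $P(\{(u_l,v_l-v_{i+1}):l\le i\})$. The final list is $P(A)$.

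**Inversion.** Start with the list $p$ and with $s=0$. Repeat the following steps until the list is empty.

1. Find a smallest gap $t=p_{j+1}-p_j$.
2. Shift the list by $-t$, and replace $s$ by $s+t$.
3. The entries in positions $j$ and $j+1$ now have a common value $u$. Output $(u,s)$ and delete both entries.

The surjectivity argument in Proposition 3 shows that the output is $P^{-1}(p)$.

**Cost.** Store the first entry of the list separately. Store the gaps in order, relative to one common additive offset, at the leaves of a balanced binary tree. Each node records the number, the sum and the minimum of the values below it.

A shift changes only the offset. Recovering an entry, finding a smallest gap, and locating a number in a nondecreasing list each require one descent of the tree. Inserting or deleting an adjacent pair changes a bounded number of gaps. So each of the $n$ steps of either procedure costs $O(\log n)$ operations, which completes the proof of Theorem 9(iv).
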